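# Improving Steiner Trees and Survivable Networks by Upgrading Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the node upgrading model of Krumke et al., in which paying c(v) shortens the edges at a node v. The task is to find a cheapest set of upgrades after which the graph contains a network of a prescribed type and of length at most D. Their algorithm treats spanning trees. We show that for general edge-connectivity requirements the logarithmic loss can be confined to the upgrading cost. Our algorithms are randomized, run in expected polynomial time, and allow arbitrary costs and lengths. For every fixed ε > 0 we obtain the following on undirected graphs with n nodes.

1. For every proper requirement function with maximum value r, we find upgrades costing O(r² log n) times the optimum after which the standard cut relaxation has value at most (1+ε)D.
2. Consequently, the length factor is 2+ε for Steiner forests and survivable networks, independently of r. It is 3/2+ε for travelling salesman walks and 1+ε for T-joins.
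3. For Steiner trees, a cost factor of O(log n) can be combined with a length factor of ln 4 + ε.

**Keywords.** Approximation algorithms, Bicriteria problems, Node upgrading, Survivable network design, Steiner trees.

## 1 Introduction and Problem Formulation

### 1.1 Motivation

A network upgrading problem contains two decisions: which nodes receive faster equipment, and which links are then used. The first decision contains set cover, so a logarithmic loss is to be expected. The second is a classical network design problem, which usually has a small constant approximation ratio. Can both decisions be made so that each objective pays only for its own difficulty?

Krumke et al. [KM+99] gave a positive answer for spanning trees. Their analysis rests on the exchange property of spanning trees, which is lost when only some nodes need to be connected or when the network must survive link failures. We give a positive answer for these more general networks.

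### 1.2 Preliminary Definitions

#### 1.2.1 Node upgrade model

Let G = (V,E) be an undirected graph with n ≥ 2 nodes and m edges. We allow parallel edges and assume that m is polynomial in n. Each node has an integer cost c(v) ≥ 0, and each edge has integer lengths d₀(e) ≥ d₁(e) ≥ d₂(e) ≥ 0. After the set W ⊆ V is upgraded, an edge e with i endpoints in W has length d_W(e) = dᵢ(e).

We write δ(X) for the set of edges with exactly one endpoint in X. The set X *splits* a set S if S meets both X and its complement. In that case an edge or hyperedge S is said to *cross* X.

#### 1.2.2 Background: Requirements and bicriteria approximation

A function f from the subsets of V to the nonnegative integers is *proper* if f(∅) = 0, f(X) = f(V∖X), and f(X∪Y) ≤ max{f(X), f(Y)} for disjoint X and Y. We assume that f can be evaluated in polynomial time and that its maximum value r satisfies 1 ≤ r ≤ m. An *f-network* is a set F ⊆ E with |F∩δ(X)| ≥ f(X) for all X.

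The main example is survivable network design. There each pair s,t needs r_st edge-disjoint paths, and f(X) is the largest requirement of a pair split by X. Steiner trees and Steiner forests have r = 1.

The *cut relaxation* after upgrading W is

LP(W) = min { Σₑ d_W(e)zₑ : z(δ(X)) ≥ f(X) for all X, 0 ≤ z ≤ 1 }.

We measure algorithms by a pair of factors, one for each objective, as in [MR+98].

### 1.3 Problem Definition

**Definition 1 (Upgrading Problem).** Given G, c, d₀, d₁, d₂, a type of network and an integer D, find a cheapest set W for which some network of that type has d_W-length at most D. Its cost is denoted by OPT, with OPT = ∞ if there is no such set.

An algorithm has *performance* (α,β) if it either correctly reports that OPT = ∞, or returns a set W with c(W) ≤ α·OPT and a network of d_W-length at most βD. The algorithms below always meet their guarantees. Only the running time is bounded in expectation.

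## 2 Summary of Results and Related Work

### 2.1 Summary of Results

**Theorem 2.** For every proper f and every 0 < ε < 1, a randomized algorithm either correctly reports that OPT = ∞ for f-networks, or finds a set W with

c(W) ≤ O(ε⁻⁵ r² log n)·OPT and LP(W) ≤ (1+ε)D.

Its expected running time is polynomial in the input size and 1/ε.

Any algorithm analyzed against the cut relaxation can then be run on the upgraded graph.

**Corollary 3.** For every fixed ε > 0, the following performances are achievable in expected polynomial time:

- (a) (O(r² log n), 2+ε) for f-networks with f proper;
- (b) (O(log n), 3/2+ε) for closed walks through a given set of nodes;
- (c) (O(log n), 1+ε) for T-joins.

For Steiner trees we can use a stronger relaxation.

**Theorem 4.** For every fixed ε > 0, performance (O(log n), ln 4 + ε) is achievable for Steiner trees in expected polynomial time.

Spanning trees are a special case of both Corollary 3(a) and Theorem 4. By the hardness result of [KM+99], under the randomized form of its complexity assumption, the factor log n is therefore necessary whatever the length factor. Also, taking d₀ = d₁ = d₂ shows that a length factor β gives a β-approximation for the underlying design problem. We do not claim that the dependence on r is optimal.

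### 2.2 Related Work

Node upgrading was introduced by Paik and Sahni [PS95]. Krumke et al. [KM+99] obtained performance (O(log n), 1) for spanning trees whose edge lengths lie in a polynomial range. The bottleneck version is treated in [KN+99].

The closest work on other networks concerns node weights. Klein and Ravi [KR95] gave a logarithmic approximation for node-weighted Steiner trees and forests; see also [GK99, BHL13]. Nutov [Nut10] obtained O(r log n) for survivable networks. These algorithms minimize a single sum of node and edge costs. Applying them to a weighted sum of our two objectives puts the logarithm on both.

The node-weighted setting is the case of our model in which d₀ and d₁ are prohibitively large. There, Corollary 3(a) lowers the factor on edge costs from O(r log n) to 2+ε, essentially Jain's factor [Jai01] for edge costs alone. The price is an extra factor r on node costs. We know of no earlier result for general graphs that combines a polylogarithmic cost factor with a constant length factor, even for Steiner forests.

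Several ingredients come from earlier work.

- We use the Reduction Lemma of Chekuri and Korula [CK09]. Removing a well-connected part and making its separator a clique is also a step in their packing algorithm, which builds on work of Chekuri and Shepherd and of Lau.
- Section 4.5 modifies the algorithm of Goemans and Williamson [GW95]. Sampling the nodes that obstruct an edge-weighted analysis appears in Koutsoutis et al. [KL+26], for a single objective.
- Sampling against a short list of cuts, and listing cuts by the tree edges they cross, go back to Karger [Kar99, Kar00].
- Section 5 adapts the decomposition of Borchers and Du [BD97].

## 3 A Linear Relaxation

Define a graph Γ as follows. It contains V and, for every v ∈ V, a *gate* v⁺ joined to v by a *link* of length zero. Every edge e = vw has four *versions* vw, v⁺w, vw⁺ and v⁺w⁺. A version a with i gates as endpoints has length ℓₐ = dᵢ(e).

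Suppose that gates and versions have capacities, while links and original nodes are uncapacitated. Let κ(s,t) be the maximum flow value between s,t ∈ V, and let g(X) be the maximum flow value from X to V∖X.

The relaxation has variables x_v ≥ 0 and yₐ ≥ 0. Gate v⁺ has capacity r·x_v, and version a has capacity yₐ. Write yₑ for the sum of yₐ over the versions of e. We minimize Σ c(v)x_v subject to:

- (R1) yₑ ≤ 1 for every edge e;
- (R2) for every edge e and endpoint v, the two versions of e at v⁺ have total value at most x_v;
- (R3) Σ ℓₐyₐ ≤ D;
- (R4) g(X) ≥ f(X) for every X.

A solution (W,F) gives a feasible point: let x indicate W, and let y select for each edge of F the version that matches W. For (R4), send one unit along each of f(X) edges of F∩δ(X). No gate carries more than r units. Thus the optimal value is at most OPT.

**Lemma 5.** The relaxation can be solved in polynomial time. At a feasible point, every X with f(X) ≥ 1 splits a pair s,t with κ(s,t) ≥ f(X).

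*Proof.* We follow the standard argument for proper functions [GGW98]. The function g is symmetric and submodular, and κ(s,t) is its minimum over the sets splitting {s,t}. So we can compute a Gomory–Hu tree [GR95, CRX15]. This is a tree on V in which either side Y of each edge st satisfies g(Y) = κ(s,t).

Let f(X) ≥ 1, and delete the tree edges crossing X. The complement of each remaining component is a disjoint union of sides of deleted edges, and X is a disjoint union of components. Since f is proper, some deleted edge st has a side Y with f(Y) ≥ f(X). If (R4) holds for Y, then

g(X) ≥ κ(s,t) = g(Y) ≥ f(X).

This proves the second claim. It also shows that (R4) need only be checked on n−1 sets. A violation yields a set of gates and versions whose capacity is too small, which is a separating linear inequality. □

## 4 The Algorithm

### 4.1 Overview of the Algorithm

Upgrading nodes independently according to x does not work. A unit of flow may be spread over many long paths, and then no path is likely to survive. We therefore divide the fractional solution into *bundles* and sample whole bundles.

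The second difficulty is that there are exponentially many cuts to preserve. For this we build a *scaffold*, a forest whose length is within a constant factor of D, and add it with a small weight. It covers every cut that crosses it many times. Each remaining cut has a short description, namely the scaffold edges that it crosses.

This description does not determine the cut, because the scaffold may have many components. The main step, Lemma 8, shows that it still determines enough bundles that cross the cut.

### 4.2 Algorithm and Performance Guarantee

The rest of Section 4 proves Theorem 2 and Corollary 3. It suffices to obtain length (1+O(ε))D when ε ≤ 1/10 and 1/ε is an integer. For a sufficiently large constant C₀, put

L = r/ε² and N = ⌈C₀ ε⁻⁴ r ln n⌉.

Let M be the least multiple of 1/ε that is at least max{N, (n+4m)/ε}, and let K = εM.

**ALGORITHM UPGRADE NETWORK**

1. Solve the relaxation. If it is infeasible, report this. Otherwise let (x,y) be optimal, with value B.
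2. Construct the hypergraph of Lemma 7, and its clusters and bundles as in Lemma 8.
3. Multiply all capacities by 2/ε and apply Lemma 9 to the clusters, obtaining (W₀,F₀).
4. Sample each bundle independently with probability N/M.
5. Let W consist of W₀, the nodes with x_v ≥ ε, and the nodes whose gates are used by a sampled bundle.
6. Output W if c(W) and LP(W) meet the bounds of Section 4.6. Otherwise return to Step 3.

### 4.3 From Capacities to a Hypergraph

Hypergraphs may have repeated hyperedges. We write λ_H(s,t) for the minimum number of hyperedges of H that cross a set splitting {s,t}. Repeated application of the Reduction Lemma gives the following.

**Theorem 6 ([CK09]).** Consider a graph with black and white vertices in which no two black vertices are adjacent. In polynomial time, the white vertices can be partitioned into connected sets with the following property. Let H be the hypergraph with one hyperedge for each set, consisting of its black neighbors. Then, for all black s and t, λ_H(s,t) equals the maximum number of s–t paths that share no white vertex.

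**Lemma 7.** In polynomial time one can construct a hypergraph H on V, in which each hyperedge *uses* a set of gates and versions, such that:

- (a) a gate or version of capacity u is used by at most Mu hyperedges;
- (b) a hyperedge that uses a version also uses the gates of that version;
- (c) a hyperedge crossing X uses a version of an edge of δ(X);
- (d) M(κ(s,t) − ε) ≤ λ_H(s,t) ≤ Mκ(s,t) for all distinct s,t ∈ V.

*Proof.* Represent each version by a vertex subdividing it. Replace every gate or version of capacity u by ⌊Mu⌋ white copies. Copies inherit all adjacencies, and the vertices of V are black.

A minimal white separator contains all or none of the copies of a gate or version. Rounding down removes less than n+4m ≤ εM units in total. By Menger's theorem, the maximum number of s–t paths sharing no white vertex therefore lies between the bounds in (d).

Apply Theorem 6 and discard empty hyperedges. A hyperedge uses the gates that have a copy in its white set. It uses a version if that version and all its gates have copies in the set. This gives (a), (b) and (d).

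If a hyperedge contains s ∈ X and t ∉ X, its white set projects to a connected subgraph of the subdivided Γ. So there is a simple s–t path whose inner vertices all have copies in the set. Every version on this path is used. Identifying each gate with its node turns the path into an s–t walk in G, which proves (c). □

### 4.4 Clusters and Bundles

**Lemma 8.** Given a hypergraph H on V and an integer K ≥ 1, one can in polynomial time partition V into *clusters*, and the hyperedges into *bundles*, so that the following hold.

- (a) If λ_H(s,t) > K, then s and t lie in one cluster.
- (b) If distinct s and t lie in one cluster, then λ_H(s,t) > K/2.
- (c) Let P be a union of clusters, let A ⊆ P, and let s ∈ A and t ∈ P∖A. Call X ⊆ V *compatible* if X∩P = A and X splits no cluster outside P. Then there is a single family of at least λ_H(s,t) − K bundles such that, for every compatible X, each bundle of the family contains a hyperedge crossing X.

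*Proof.* **Construction.** Start with H₁ = H. At stage i we have a hypergraph Hᵢ on a set Vᵢ. Let degᵢ(X) be the number of its hyperedges crossing X.

The next cluster Sᵢ is an inclusion-minimal nonempty subset of Vᵢ with degᵢ(Sᵢ) ≤ K. To find it, start from S = Vᵢ and shrink S while possible. Shrinking is tested by computing minimum cuts between p and (Vᵢ∖S)∪{q} for distinct p,q ∈ S.

Call a hyperedge of Hᵢ *inner* if it is contained in Sᵢ, and *boundary* if it crosses Sᵢ. If Sᵢ = Vᵢ, this stage is the last.

Otherwise form a graph with black vertices Vᵢ₊₁ = Vᵢ∖Sᵢ and one white vertex for each hyperedge that is not inner. Join each white vertex to its elements in Vᵢ₊₁, and make the boundary hyperedges pairwise adjacent. Let Hᵢ₊₁ be the hypergraph given by Theorem 6. A path that visits Sᵢ can jump from its first boundary hyperedge to its last. Hence connectivities between vertices of Vᵢ₊₁ do not decrease.

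Each hyperedge of Hᵢ₊₁ comes from a set of hyperedges of Hᵢ, its *members*. If it has several members, all of them are boundary hyperedges. By taking members repeatedly, we regard each hyperedge of Hᵢ as a set of hyperedges of H. The bundles of stage i are the inner hyperedges of Hᵢ, regarded in this way. The bundles of all stages partition the hyperedges of H.

We use one observation.

(∗) Suppose a hyperedge of Hᵢ₊₁ crosses X but none of its members does. Then it has a member inside X and a member disjoint from X. Both are boundary hyperedges, so X splits Sᵢ.

**Part (a).** Let Sᵢ be the first cluster containing s or t. Their connectivity in Hᵢ exceeds K ≥ degᵢ(Sᵢ), so Sᵢ contains both.

**Part (b).** Let X split {s,t}, and let Sᵢ be the first cluster split by X. Let μ hyperedges of Hᵢ meet both Sᵢ∩X and Sᵢ∖X. By minimality of Sᵢ,

2K < degᵢ(Sᵢ∩X) + degᵢ(Sᵢ∖X) ≤ 2μ + degᵢ(Sᵢ) ≤ 2μ + K.

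Thus μ > K/2. No earlier cluster is split, so by (∗) each of these μ hyperedges contains a hyperedge of H crossing X.

**Part (c).** We may assume λ_H(s,t) > K. Then s and t lie in one cluster Sⱼ ⊆ P.

A *packet* at stage i is a set of hyperedges of Hᵢ, all within one bundle, such that every compatible X is crossed by at least one of them. We show for i = j, j−1, …, 1 that there are at least λ_H(s,t) − K packets lying in distinct bundles. The case i = 1 is the assertion.

At stage j, at least λ_H(s,t) hyperedges cross A∩Sⱼ, and at most K of them are boundary hyperedges. Each of the others is a bundle, and is a packet by itself.

To pass from stage i+1 to stage i, replace the hyperedges in each packet by their members. Say that the packet *breaks* if the result is not a packet. If none breaks, we are done.

Otherwise (∗) shows that some compatible set splits Sᵢ. Hence Sᵢ ⊆ P, and all compatible sets meet Sᵢ in the same nonempty proper subset Aᵢ = A∩Sᵢ. Let b be the number of boundary hyperedges of Hᵢ that are disjoint from Aᵢ. By (∗), every broken packet has one of these as a member. The packets are disjoint, so at most b break.

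By minimality, degᵢ(Aᵢ) > K ≥ degᵢ(Sᵢ). The number of inner hyperedges crossing Aᵢ is therefore

degᵢ(Aᵢ) − (degᵢ(Sᵢ) − b) > b.

Each of them is a packet by itself. They are bundles of stage i, whereas the old packets lie in bundles of later stages. So they can replace all the broken packets. □

Lemmas 7(d) and 8(b) give κ(s,t) > ε/2 within each cluster. After the scaling in Step 3, the clusters thus satisfy the hypothesis of the next lemma.

### 4.5 Building the Scaffold

**Lemma 9.** Let V be partitioned into clusters. Suppose that gate capacities u_v and version capacities yₐ allow a unit flow between any two nodes of a cluster. Put B₀ = Σ c(v)u_v and D₀ = Σ ℓₐyₐ. In expected polynomial time one can find W₀ ⊆ V, and F₀ ⊆ E connecting each cluster, such that

d_{W₀}(F₀) ≤ 64D₀ and E[c(W₀)] = O(B₀ log n).

*Proof.* Let ν = 1 + ⌊log₂ n⌋. Assume for now that B₀ and D₀ are positive, and put θ = D₀/(νB₀).

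**The process.** Gate v⁺ has a *toll* τ(v⁺) = θc(v), which drops to zero if the gate is *bought*. Original nodes have toll zero. Each node p of Γ has a potential π(p), initially zero. The quantity σ(p) = π(p) − τ(p) will never decrease. A link or version a = pq is *tight* if σ(p) + σ(q) ≥ ℓₐ.

We maintain a forest T in Γ, initially without edges, and add any tight edge joining two of its components at once. A component is *active* if it splits a cluster. Let α be the number of active components. It never increases, and we stop when it is zero.

The process runs in phases. At the start of a phase, exactly the active components are declared *growing*. A union of components is growing if one of its parts was. The phase ends when α has fallen to at most half its initial value. So there are at most ν phases, all active components are growing, and during a phase at most 2α components are growing.

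Let C be an active component.

- C *works on* a version a = pq if p ∈ C, q ∉ C and 0 ≤ σ(p) < ℓₐ.
- C *touches* a gate q if σ(q) < 0 and either q ∈ C, or some edge a = pq has p ∈ C and σ(p) ≥ ℓₐ.

No edge leaving C is tight. Hence C either works on such an edge or touches one of its ends. Since C splits a cluster, the versions it works on and the gates it touches have total capacity at least 1.

A gate is *shared* if at least two active components touch it. An active component is *blocked* if the shared gates it touches have total capacity at least 1/2.

If at least half the active components are blocked, we hold a *lottery*, buying each gate v⁺ independently with probability min{1,u_v}. A lottery takes no time. Otherwise we raise π at unit rate on all nodes of growing components until one of the conditions above changes. Since σ is monotone, there are polynomially many such changes.

**The lotteries.** Buying a shared gate merges all components that touch it. So each blocked component merges with another active component with probability at least 1 − e^{−1/2} > 1/3. The value α falls by at least half the number of components that merge in this way, hence by at least α/12 in expectation.

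The probability of more than j lotteries is therefore at most n(11/12)ʲ, and their expected number is O(log n). Each has expected cost at most B₀.

**The growth.** While potentials rise, at least α/2 active components are not blocked. For each of them, the versions it works on and the unshared gates it touches have capacity at least 1/2. Therefore

α/4 ≤ Σ_{C active} Σ_{a : C works on a} yₐ + Σ_{v : v⁺ is touched} u_v.  (1)

A version a is worked on for at most ℓₐ units of time from each end. So the first sum integrates to at most 2D₀.

A gate v⁺ is touched for at most 2θc(v) units of time per phase. Indeed, a component that touches it keeps growing for the rest of the phase. After time θc(v) this component contains v⁺, and after a further θc(v) we have σ(v⁺) ≥ 0. So the second sum integrates to at most 2θνB₀ = 2D₀. By (1),

∫ α dt ≤ 16D₀.

**Pruning.** Let T′ consist of the edges of the final forest that lie on a path between two nodes of one cluster. At any time, contracting the current components turns T′ into a forest in which no inactive component has degree one. The growing components therefore have total degree at most twice their number, which is at most 4α.

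When an edge pq is added, π(p) + π(q) equals the integral over time of the number of growing components that the edge leaves. Using the final tolls, we obtain

Σ_{a=pq ∈ T′} (ℓₐ + τ(p) + τ(q)) ≤ 4∫ α dt ≤ 64D₀.

Let F₀ be the set of edges with a version in T′. Let W₀ be the set of nodes whose gates were bought or lie on T′. Then d_{W₀}(F₀) ≤ 64D₀, and the gates on T′ that were not bought cost at most 64D₀/θ = 64νB₀.

Finally, the argument allows B₀ and D₀ to be replaced by upper bounds. If D₀ = 0, use 1/100 instead. If B₀ = 0, use 1/(100ν) and note that the lotteries are free. Since lengths and costs are integers, the corresponding totals are zero. □

### 4.6 Sampling Argument

Fix the outcome of Step 3. A bundle *uses* whatever its hyperedges use. Call an edge e *heavy* if yₑ ≥ 1/2, and *light* otherwise. Let Zₑ be the number of sampled bundles that use a version of e. Define

- zₑ = yₑ if e is heavy;
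- zₑ = Zₑ/((1−ε)N) if e is light and e ∉ F₀;
- zₑ = max{ε², Zₑ/((1−ε)N)} if e is light and e ∈ F₀.

**Lemma 10.** With probability at least 1 − ε/8, we have z ≤ 1 and z(δ(X)) ≥ f(X) − 4ε for every X.

*Proof.* For a light edge, Lemma 7(a) gives E[Zₑ] ≤ N/2. By the Chernoff bound, Pr[zₑ > 1] ≤ e^{−N/10}.

Let J be a spanning forest of the graph on V formed by F₀ and the heavy edges. Every component of J is a union of clusters, and zₑ ≥ ε² on J. If more than L edges of J cross X, then z(δ(X)) ≥ Lε² = r, as required.

Now consider X with f(X) ≥ 1 that is crossed by at most L edges of J. Let P be the union of the components of J that X splits, and let A = X∩P. Call (P,A) the *pattern* of X. It is determined by listing the crossing edges of J, each with its endpoint in X. Hence there are at most (2n)^L patterns.

The set X is compatible with its pattern. Every heavy edge crossing X has both ends in P, so the pattern also determines these edges. Let η be their total y-value.

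By Lemma 5, there are s ∈ X and t ∉ X with κ(s,t) ≥ f(X). Then λ_H(s,t) ≥ M(f(X) − ε) > K. So s and t lie in one cluster, and hence in P.

Take the family of bundles that Lemma 8(c) gives for (P,A,s,t). Remove the bundles that use a version of a heavy edge of δ(X). By Lemma 7(a), there are at most Mη of them. The remaining family 𝓕 depends only on (P,A,s,t), and

|𝓕| ≥ M(f(X) − η − 2ε).  (2)

By Lemma 7(c), every bundle of 𝓕 uses a version of a light edge of δ(X).

The number of sampled bundles in 𝓕 is binomial with mean μ = N|𝓕|/M. Since (εμ + εN)² ≥ 4ε²μN, the Chernoff bound shows that it is below (1−ε)μ − εN with probability at most e^{−2ε²N}. If this does not happen, (2) gives

z(δ(X)) ≥ η + (f(X) − η − 2ε) − ε/(1−ε) ≥ f(X) − 4ε.

There is one such event for each tuple (P,A,s,t). The total failure probability is thus at most

m·e^{−N/10} + n²(2n)^L·e^{−2ε²N}.

As ε²N ≥ C₀L ln n and L ≥ ε⁻², this is at most ε/8 for large C₀. □

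*Proof of Theorem 2.* Put z*ₑ = min{1, zₑ/(1−4ε)}.

**Feasibility.** Suppose the conclusion of Lemma 10 holds, and let i edges of δ(X) have z*ₑ = 1. If i < f(X), the other edges of δ(X) have z-value at least

f(X) − i − 4ε ≥ (f(X) − i)(1−4ε).

In either case z*(δ(X)) ≥ f(X). So z* is feasible for the cut relaxation.

**Length.** If all gates of a version a of e belong to upgraded nodes, then d_W(e) ≤ ℓₐ.

Let e be heavy. Nodes outside W have x_v < ε. By (R2), the versions of e at their gates have total value at most 2ε ≤ 4εyₑ. Summing over the versions a of e, we get

d_W(e)yₑ ≤ Σₐ ℓₐyₐ / (1−4ε).

Let e be light. By Lemma 7(b), all gates of a version used by a sampled bundle belong to upgraded nodes. Lemma 7(a) then gives E[d_W(e)Zₑ] ≤ N Σₐ ℓₐyₐ.

Lemma 9 was applied with D₀ ≤ 2D/ε, so the weight ε² on F₀ contributes at most 128εD. Together with (R3), these bounds give

E[ Σₑ d_W(e)z*ₑ ] ≤ D′ := D/(1−4ε)² + 128εD/(1−4ε) = (1+O(ε))D.

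**Cost.** The scaffold has expected cost O(ε⁻¹rB log n). The nodes with x_v ≥ ε cost at most B/ε. A gate v⁺ is used by a sampled bundle with probability at most Nr·x_v. Hence E[c(W)] ≤ B′ for a bound B′ = O(ε⁻⁴r² log n)·B.

By Markov's inequality, the length exceeds (1+ε)D′ with probability at most 1 − ε/2, and the cost exceeds 8B′/ε with probability at most ε/8. With Lemma 10, a trial therefore satisfies

LP(W) ≤ (1+ε)D′ and c(W) ≤ 8B′/ε

with probability at least ε/4. Both conditions can be tested in polynomial time. Since B ≤ OPT, rescaling ε finishes the proof. □

*Proof of Corollary 3.* For (a), Jain's algorithm [Jai01] finds an f-network of length at most 2·LP(W).

For (b), double every edge. Let f be 2 on the sets that split the given node set, and 0 on all others. A shortest closed walk uses each edge at most twice, so it gives an f-network. The value LP(W) is at least the Held–Karp bound for the shortest path metric on the given nodes [GB93]. Christofides' algorithm finds a tour within 3/2 of that bound [Wol80].

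For (c), where |T| is even, take f(X) = |X∩T| mod 2. Every T-join is an f-network. A shortest T-join can be computed in polynomial time and has length at most LP(W) [EJ73]. □

## 5 Steiner Trees

In this section we prove Theorem 4. Let Q be the terminal set, with |Q| ≥ 2, and fix ρ ∈ Q.

### 5.1 A Relaxation with Labels

A pair (C,t) with t ∈ C ⊆ Q *covers* a set Y if C meets Y and t ∉ Y. Its weight is the minimum weight of a tree containing C. The *directed component relaxation* [BG+13] asks for a nonnegative combination of pairs, of minimum weight, that covers every nonempty Y ⊆ Q∖{ρ} to extent at least 1.

**Theorem 11 ([GO+12]).** For every fixed ε > 0, a Steiner tree of weight at most ln 4 + ε times the value of the directed component relaxation can be found in polynomial time.

Again let ε ≤ 1/10 with 1/ε an integer. If D = 0, Corollary 3(a) suffices. We first try upgrading all nodes of cost zero and applying Theorem 11, and stop if the length is at most (ln 4 + ε)D. So we may assume D ≥ 1 and OPT ≥ 1.

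Corollary 3(a) gives a set W₀ of cost O(log n)·OPT and a Steiner tree of length at most 3D. Walking around this tree gives a directed tour of Q whose d_{W₀}-distances sum to at most 6D. The tour serves as the scaffold. Call a nonempty Y ⊆ Q∖{ρ} *simple* if the tour leaves it at most 1/ε times. There are at most (n+1)^{2/ε} simple sets.

For a guess B ≥ 1 of OPT, put k = 2^{1/ε} and θ = εD/(4kB). For U ⊆ V define edge weights

ω_U(e) = min { d_{U∪U′}(e) + θc(U′) : U′ is a set of endpoints of e }.

Thus the nodes of U are upgraded for free, and other upgrades are paid for edge by edge. Let st_U(C) be the minimum ω_U-weight of a tree containing C. It does not increase when U grows, and for |C| ≤ k it can be computed in polynomial time [DW71].

A *label* is a node or an extra symbol ⊥ of cost zero. Write st_v for st_{{v}}, and st_⊥ for st_∅. Take nonnegative variables x_v and w(C,t,v) for all labels v and all pairs (C,t) with 2 ≤ |C| ≤ k. Let w_v(Y) be the sum of w(C,t,v) over the pairs covering Y. We require:

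- (S1) Σ c(v)x_v ≤ B;
- (S2) Σ st_v(C)·w(C,t,v) ≤ (1+2ε)D;
- (S3) Σ_v min{x_v, w_v(Y)} ≥ 1 for every simple Y.

With a variable for each minimum, this is a linear program of polynomial size.

**Lemma 12.** The program is feasible if B ≥ OPT.

*Proof.* Let W* be optimal, and take a minimal Steiner tree of d_{W*}-length at most D, rooted at ρ. Represent every terminal by a new leaf, attached to it by an edge of length zero. Replace each node with more than two children by a binary tree of copies of that node, joined by edges of length zero. Call a node with two children *branching*. Its depth is the number of branching nodes above it.

From each branching node p, follow the left child once and then the right child at every later branching node, until a leaf is reached. These paths P_p are edge-disjoint. So, for some residue modulo 1/ε, the paths starting at depths with that residue have total length at most εD.

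Cut the tree into pieces at the branching nodes of those depths. Extend each piece by P_p at each of its lower cut nodes p. Each extended piece has between 2 and k leaves, all of them terminals. The total length is at most (1+ε)D, and every edge lies in at most two extended pieces.

Each piece reaches a terminal below each of its lower cut nodes. By induction from the bottom, the leaf sets C of the extended pieces form a connected hypergraph on Q. Search this hypergraph from ρ, and pair each C with the terminal t from which it is first entered. Every nonempty Y ⊆ Q∖{ρ} is covered by the pair through which the search first reaches Y.

Suppose the top of a piece is v or a copy of v. Label the piece v if v ∈ W*, and ⊥ otherwise. Give each labelled pair value 1, and let x indicate W*∪{⊥}. Then (S1) and (S3) hold.

For (S2), let each original edge of a piece pay for its endpoints in W* other than the label. If a piece pays for a node u, it contains the edge from u to its parent. Thus at most two pieces pay for u, each on at most k+1 ≤ 2k edges. The total weight is at most

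(1+ε)D + 4kθ·c(W*) ≤ (1+2ε)D. □

### 5.2 Rounding

*Proof of Theorem 4.* Try B = 1, 2, 4, … up to 2c(V), and take the first feasible program. If there is none, then OPT = ∞. Otherwise B ≤ 2·OPT.

Let N = ⌈C₀ε⁻³ ln n⌉. Sample each label v independently with probability p_v = min{1, Nx_v}, and let U consist of W₀ and the sampled nodes. Give each pair (C,t) the value

Σ_{v sampled} w(C,t,v) / ((1−ε)p_v).

For each arc (s,t) of the tour, add ε to the value of ({s,t},t).

The tour covers every set that is not simple. A simple set Y is covered to extent at least 1/(1−ε) times

Σ_{v sampled} min{x_v, w_v(Y)}/p_v.

This sum has mean at least 1. The labels contribute independently, and each contribution is either constant or lies in [0,1/N]. So the sum is below 1−ε with probability at most e^{−ε²N/2}. For large C₀, all sets are covered with probability at least 1 − ε/8.

We have st_U ≤ st_v for every sampled label v. The expected weight of the solution under ω_U is therefore at most

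(1+2ε)D/(1−ε) + 6εD.

The sampled nodes have expected cost at most NB. As in Section 4.6, a trial yields with probability at least ε/4 a feasible solution of weight (1+O(ε))D whose sampled nodes cost at most 8NB/ε. These conditions can be checked, and we repeat until they hold.

Theorem 11 now gives a Steiner tree F with ω_U(F) ≤ (ln 4 + O(ε))D. Upgrade U and, for each e ∈ F, the set U′ attaining ω_U(e). The length of F is then at most ω_U(F). The added nodes cost at most ω_U(F)/θ = O(kB/ε). For fixed ε, the total cost is O(log n)·OPT. Rescaling ε completes the proof. □
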